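# A Sharp Threshold for Screening Collapse under Convex Recursive Generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variable screening from recursively generated labels is known to collapse when each generator is the interpolator of minimum Euclidean norm. That generator ignores sparsity, so one may hope that the lasso, or a better convex penalty, removes the problem. We determine how much can be gained. In an isotropic Gaussian linear model with $p$ variables and $r\ll p$ training observations per generation, we allow every penalized least-squares fit and every interpolator whose penalty is convex and invariant under signed permutations. To first order, each generation raises the minimax signal threshold for screening by $\sigma_{\rm gen}\sqrt{2\log(p/r)/r}$, where $\sigma_{\rm gen}$ is the label-noise level. Basis pursuit followed by sure independence screening attains this threshold. A coefficient of constant size $\beta$ therefore survives at most $(1+o(1))(\beta/\sigma_{\rm gen})\sqrt{r/\{2\log(p/r)\}}$ generations. After that, even an unlimited screening sample is asymptotically no better than random selection. Two examples show that neither convexity nor symmetry can be dropped.

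**Keywords:** Basis pursuit; Convex regularization; Minimax lower bound; Model collapse; Sure independence screening.

## 1 Introduction

A model trained on the outputs of its predecessor inherits the predecessor's errors. Repeating this step can destroy information about the original distribution, an effect known as model collapse (Shumailov et al., 2024; Dohmatob et al., 2024). Zhang and Chen (2026) showed that the damage can begin before the final model is fitted. In their sparse Gaussian model, recursive labels eventually make every variable-screening rule as poor, in the minimax sense, as a random list of variables.

Their theorem covers all screening rules but only one generator, the interpolator of minimum Euclidean norm. With $p$ isotropic variables and $r$ observations per generation, this generator multiplies the mean signal by $r/p$ at each step. If $p=r^2$ and the screening sample has size $r$, collapse is complete by the second generation. An analyst who expects sparsity would more likely use the lasso, the elastic net or basis pursuit. Zhang and Chen close by noting that more adaptive generators may behave differently. This raises the question of how far a better generator can postpone collapse.

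We answer it for all convex penalties that treat the variables and their signs symmetrically. Suppose that a fixed number of active coefficients have magnitude $\beta$, and that $D$ variables are selected from $N$ observations labeled by generation $g$. Under the conditions of Theorem 4.2, the threshold for retaining the active variables, optimized over both the generator and the selector, is
$$
\beta_g^\star=\underbrace{\sigma_{\rm sis}\sqrt{\frac{2\log(p/D)}{N}}}_{\text{screening resolution}}+\;g\underbrace{\sigma_{\rm gen}\sqrt{\frac{2\log(p/r)}{r}}}_{\text{loss per generation}},\tag{1.1}
$$
where $\sigma_{\rm sis}$ and $\sigma_{\rm gen}$ are the noise levels of the screening and training labels. In the example $p=r^2$ with constant $\beta$, the best such generator keeps the support for about $(\beta/\sigma_{\rm gen})\sqrt{r/(2\log r)}$ generations.

The paper makes four contributions.

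- We prove an impossibility theorem that holds simultaneously for all symmetric convex generators and all selectors. It allows data-driven tuning and does not depend on the screening sample size.
- We show that (1.1) is sharp, including its constants. It is attained by basis pursuit, which has no tuning parameter.
- We show that below the threshold, any refit on the selected variables loses asymptotically all of the signal energy in the worst case.
- We construct a nonconvex symmetric generator and a convex asymmetric generator that outlast the bound by polynomial factors.

### 1.1 Related Work

*Recursive training and screening collapse.* Sure independence screening (SIS) is due to Fan and Lv (2008). The recursive screening experiment, its random-selection baseline and the omitted-support loss are due to Zhang and Chen (2026), the closest earlier work. Recursive ridge and ridgeless regression, with or without real data, are analyzed by Dohmatob et al. (2024), Gerstgrasser et al. (2024), Garg et al. (2025) and Wu et al. (2026). The idea that self-distillation compounds regularization appears in Mobahi et al. (2020). These regression analyses rely on fits that are linear in the labels for a given tuning parameter. Guo et al. (2026, Example 2) exhibit support extinction for a continual lasso under a particular noiseless design. We know of no earlier bound on the lifetime of the support that is uniform over convex penalties.

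*Limits of convex regularization.* The bias of the lasso is classical and motivated nonconvex penalties (Fan and Li, 2001). Bellec (2018) proves lower bounds that express the conflict between suppressing noise and biasing large signals. Celentano and Montanari (2022) bound the risk of convex penalized regression from below when $p$ and $r$ are proportional. Wang et al. (2022) prove that basis pursuit (Chen et al., 1998) is consistent on noisy data. These results concern a single fit. Iteration requires a signed bound on individual coordinates, with the sharp constant, for labelers that are no longer sparse.

*Exact densities and drift.* Our one-step inequality is a nonasymptotic relative of the debiasing results of Bellec and Zhang (2023). We obtain it from the exact density of the fit. Deriving such densities from optimality conditions is an established idea (Hillier and Armstrong, 1999; Zhou, 2014), which we implement with the Kac–Rice formula. We pass to many generations by an exponential drift argument in the style of Hajek (1982).

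### 1.2 Paper Organization

Section 2 defines the fits and states the one-step principle. Section 3 describes the recursive experiment, and Section 4 gives the information-loss theorem and the sharp threshold. Section 5 treats downstream risk, Section 6 gives the two examples, and Section 7 concludes. All proofs are in the Supplementary Material after the references.

## 2 Why does a convex generator forget?

Write $\|x\|$ for the Euclidean norm, $|x|_{(k)}$ for the $k$-th largest absolute coordinate of $x$, and $\|x\|_{[k]}=\sum_{i\le k}|x|_{(i)}$. A function on $\mathbb R^p$ is *symmetric* if it is invariant under permutations and sign changes of the coordinates.

**Definition 2.1 (Symmetric convex fit).** Let $X\in\mathbb R^{r\times p}$ have rank $r<p$, and let $f:\mathbb R^p\to(-\infty,\infty]$ be closed, proper, convex and symmetric. A symmetric convex fit $u(X,Y)$ is the solution of least Euclidean norm to one of the problems
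$$
\min_u\Big\{\tfrac12\|Y-Xu\|^2+f(u)\Big\},\qquad \min_u\{f(u):Xu=Y\}.
$$
In the second problem $f$ is required to be finite.

The first problem includes ridge regression, the lasso, the elastic net, SLOPE and least squares over any symmetric norm ball. The second includes the generator of Zhang and Chen (2026), with $f=\|\cdot\|$, and basis pursuit, with $f=\|\cdot\|_1$. All of them satisfy the same inequalities.

**Proposition 2.1 (Generic shrinkage principle).** *Let $Y=X\theta+\eta$, where $X$ and $\eta$ have independent standard normal entries, and let $u$ be a symmetric convex fit. There is a random unit vector $\lambda\in\mathbb R^r$, whose conditional law given $(X,Y)$ does not depend on $\theta$, with the following properties. Put*
$$
z=X^\top\lambda,\qquad \zeta=\lambda^\top\eta,\qquad h=u-\theta,\qquad v=1+\|h\|^2 .
$$
*Almost surely,*
$$
Y-Xu=\varrho\lambda\ \text{ for some }\varrho\ge0,\qquad z^\top u=\sum_{k=1}^p|z|_{(k)}|u|_{(k)}.\tag{2.1}
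$$
*For all fixed $d\in\mathbb R^p$, $|t|\le1/2$ and $x>0$,*
$$
\mathbb E\exp\Big\{\frac{r+1}{2v}\big(2d^\top h-\|d\|^2\big)+\zeta\,d^\top z-\frac{(d^\top z)^2}{2}\Big\}\le(1+\|d\|)^2,\tag{2.2}
$$
$$
\mathbb E\exp\Big\{\frac t2\Big(\frac{\zeta^2}{1+t}-\frac{r+1}{v}\Big)\Big\}\le2,\qquad \mathbb P\{\zeta<-x\}\le e^{-x^2/2}.\tag{2.3}
$$
*For basis pursuit, in addition, $z^\top u=\|z\|_\infty\|u\|_1$ almost surely.*

Informally, (2.3) says that $\zeta\approx\sqrt{r/v}$. Then (2.2) says that $h$ equals $-\sqrt{v/r}\,z$ up to coordinatewise noise of size $\sqrt{v/r}$. By (2.1), the largest coordinates of $u$ are paired with the largest coordinates of $z$, with matching signs. But for every unit vector $\lambda$, the vector $X^\top\lambda$ has $r$ coordinates of size at least about $\sqrt{2\log(p/r)}$. A prominent coefficient is therefore pulled toward zero by at least about $\sqrt{2\log(p/r)/r}$, whatever the penalty. The pull has the same sign in every generation, so it accumulates linearly.

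## 3 Theoretical Setup

### 3.1 Sparse Linear Model and Convex Recursive Generator

We use the replacement recursion of Zhang and Chen (2026) with identity covariance. The sparsity $s\ge1$ and the noise levels $\sigma_{\rm gen},\sigma_{\rm sis}>0$ are fixed. Let $\mathcal W_\beta$ be the set of vectors in $\mathbb R^p$ with exactly $s$ nonzero entries, each equal to $\pm\beta$. The clean signal is $w_0\in\mathcal W_\beta$, with support $S_0$. All other parameters, including the generation $g$, may depend on $r$. Throughout,
$$
r\to\infty,\qquad p/r\to\infty,\qquad \log p=o(r),\qquad 0<\beta=O(1).
$$

Starting from $\theta_0=w_0$, set
$$
Y_g=X_g\theta_g+\eta_g,\qquad \theta_{g+1}=\mathcal T_g(X_g,Y_g).
$$
Here $X_g\in\mathbb R^{r\times p}$ has iid standard normal entries, $\eta_g\sim N(0,\sigma_{\rm gen}^2I_r)$, and all designs and noises are independent.

Fix a sequence $M\ge1$ with $\log M=o\{\log(p/r)\}$. The generator $(\mathcal T_g)_{g\ge0}$ is *admissible* if each $\mathcal T_g$ returns one of at most $M$ prespecified symmetric convex fits. The choice may be any measurable function of $(X_g,Y_g)$ that is invariant under signed permutations of the columns of $X_g$. Cross-validation over a grid of penalties is one example. The candidate fits may change with $g$ and may depend on $\beta$, $s$ and the noise levels.

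### 3.2 Screening at Generation $g$

The screening sample is $(Z,y)$ with $y=Z\theta_g+\xi$. The design $Z\in\mathbb R^{N\times p}$ has iid standard normal entries and $\xi\sim N(0,\sigma_{\rm sis}^2I_N)$; they are independent of each other and of the generator. A selector $\mathcal A$ is a possibly randomized map from $(Z,y)$ to a set of at most $D$ variables, where $s\le D\le p$. SIS selects the $D$ largest absolute coordinates of $Z^\top y$. Define
$$
\mathfrak R_g=\inf_{\mathcal T\ \text{admissible}}\ \inf_{\mathcal A}\ \sup_{w\in\mathcal W_\beta}\mathbb P_w\{\operatorname{supp}(w)\not\subset\mathcal A(Z,y)\}.
$$
A uniformly random list succeeds with probability $q_{p,D,s}=\binom Ds/\binom ps$. Finally, put
$$
L=\sqrt{2\log(p/r)},\qquad \Delta=\frac{\sigma_{\rm gen}L}{\sqrt r},\qquad L_D=\sqrt{2\log(p/D)},\qquad \Delta_0=\frac{\sigma_{\rm sis}L_D}{\sqrt N}.
$$

## 4 Theory of Screening Collapse for Convex Generators

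We first follow the labeler until it forgets the support, and then locate the screening threshold at each generation.

### 4.1 Signal Erosion and Information Loss

**Proposition 4.1 (Linear erosion of the signal).** *There is a constant $C_0$ such that, with $\phi=C_0\sigma_{\rm gen}/(L\sqrt r)$, the following is true for every fixed $\varepsilon\in(0,1)$. Each statement holds with probability tending to one, uniformly over admissible generators, $w_0\in\mathcal W_\beta$, $1\le g\le r$ and $1\le j\le p$.*

*(a) $|\theta_{g,j}|\le\max\{\phi,\ |w_{0,j}|-(1-\varepsilon)g\Delta\}$.*

*(b) $\|\theta_{g,S_0^c}\|\le\varepsilon$.*

*(c) If every step is basis pursuit and $j\in S_0$, then $|\theta_{g,j}-w_{0,j}|\le(1+\varepsilon)g\Delta$.*

Every admissible generator thus loses at least about $\Delta$ per generation, and basis pursuit loses no more. The erosion continues down to the level $\phi$. This level is of smaller order than $\sigma_{\rm gen}/\sqrt r$, the resolution of one training batch, so one further generation erases what is left.

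**Theorem 4.1 (Information loss for all admissible generators).** *Fix $\varepsilon>0$ and suppose that $g\ge1+(1+\varepsilon)\beta/\Delta$. Then, uniformly over admissible generators,*
$$
\max_{w,w'\in\mathcal W_\beta}\operatorname{TV}\{\mathcal L_w(\theta_g),\mathcal L_{w'}(\theta_g)\}\to0,
$$
*where $\mathcal L_w$ denotes the law under $\theta_0=w$. Consequently, for arbitrary $N$ and $D$,*
$$
\mathfrak R_g=1-q_{p,D,s}-o(1).
$$

Theorem 4.2 of Zhang and Chen (2026) reaches the same baseline for the Euclidean interpolator, with an error bound proportional to $\sqrt N/\sigma_{\rm sis}$. Here the information is absent from $\theta_g$ itself. The conclusion therefore persists even if the selector reads the coefficients of the labeler.

### 4.2 The Sharp Threshold at Generation $g$

**Theorem 4.2 (Sharp screening threshold).** *Assume $D=o(p)$, $\log p=o(N)$ and $N=O(r)$. Let $g\ge1$ and fix $\varepsilon\in(0,1)$.*

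*(a) If $\beta\le(1-\varepsilon)(\Delta_0+g\Delta)$, then $\mathfrak R_g\to1$.*

*(b) If $\beta\ge(1+\varepsilon)(\Delta_0+g\Delta)$ and $L_D\le(1+o(1))L$, then $\mathfrak R_g\to0$. This is achieved by basis pursuit at every generation, followed by SIS.*

The condition on $L_D$ holds whenever $D\ge r$. It holds for the customary size $D=\lfloor r/\log r\rfloor$ if $p\ge r^{1+c}$ for some $c>0$. In the ultrahigh-dimensional regime $\log r=o(\log p)$ it holds for every $D\ge s$.

The theorem applies to bounded as well as growing $g$. For instance, let $N=D=r$ and $\sigma_{\rm sis}=\sigma_{\rm gen}$. Then $g$ generations multiply the clean-label threshold $\Delta_0$ by $g+1$. For signals well above that threshold, the two theorems combine as follows.

**Corollary 4.1 (Optimal lifetime of the support).** *Fix $\varepsilon\in(0,1)$ and suppose that*
$$
g^\star:=\frac{\beta}{\sigma_{\rm gen}}\sqrt{\frac{r}{2\log(p/r)}}\to\infty .
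$$
*If $1\le g\le(1-\varepsilon)g^\star$, then basis pursuit and SIS with $N=D=r$ retain $S_0$ with probability tending to one. If $g\ge(1+\varepsilon)g^\star$, then $\mathfrak R_g=1-q_{p,D,s}-o(1)$ for all $N$ and $D$.*

The batch size needed to survive $g$ generations therefore grows quadratically in $g$, up to the factor $\log(p/r)$.

## 5 Consequences for Downstream Prediction

With identity covariance, an estimator that omits an active variable pays $\beta^2$ in excess prediction risk. The proof of Theorem 4.2(a) shows that each active variable is omitted with probability tending to one, on average over supports.

**Corollary 5.1 (Loss of the full signal energy).** *Under the assumptions of Theorem 4.2(a), for any admissible generator, any selector and any estimator $\widehat b$ supported on the selected variables,*
$$
\sup_{w\in\mathcal W_\beta}\mathbb E_w\|\widehat b-w\|^2\ge(1-o(1))\,s\beta^2 .
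$$

The right side is asymptotically the risk of the zero estimator. The bound holds even if the refit uses unlimited real data. Corollary 5.2 of Zhang and Chen (2026) gives such an explicit floor for noiseless Euclidean interpolation as $g\to\infty$. Here it holds for the whole admissible class, with label noise, from an explicit generation onward.

## 6 Generators without Convexity or Symmetry

Both restrictions in Definition 2.1 are needed.

**Proposition 6.1 (Two longer-lived generators).** *Let $\beta$ be constant and $N=D=r$. In each case below, SIS retains $S_0$ at generation $g\ge1$ with probability tending to one, uniformly over $\mathcal W_\beta$.*

*(a) Each step selects $s$ variables by SIS and refits them by least squares, and $g=o(r)$.*

*(b) The dimension is $p=\lfloor r^{1.1}\rfloor$, each step is least squares over a suitable fixed subspace that does not depend on $w_0$, and $g=o(r^{0.7})$.*

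In both cases $g^\star=o(\sqrt r)$. The first generator is symmetric but not convex. The second has a convex penalty, the indicator of a subspace, that is not symmetric. Each replaces the steady drift toward zero by a mean-zero random walk. Part (a) suggests a practical remedy: selecting and refitting inside the recursion protects the support for longer than any admissible penalty can.

## 7 Discussion and Conclusion

Screening collapse is not peculiar to Euclidean interpolation. Every admissible generator shrinks a prominent coefficient by at least about $\sigma_{\rm gen}\sqrt{2\log(p/r)/r}$ per generation, and basis pursuit achieves this minimum. Convex regularization can therefore extend the lifetime of the support to $g^\star$ generations, but no further.

The results are first-order asymptotics for identity covariance, fixed sparsity, $p/r\to\infty$ and replacement of the training data. We do not determine the threshold for correlated designs or for accumulated data. The shrinkage of one coordinate then depends on other coordinates or on earlier batches, and further arguments would be needed.

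## References

Azaïs, J.-M. and Wschebor, M. (2009). *Level Sets and Extrema of Random Processes and Fields*. Wiley.

Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

Bellec, P. C. and Zhang, C.-H. (2023). De-biasing convex regularized estimators and interval estimation in linear models. *Ann. Statist.* 51.

Celentano, M. and Montanari, A. (2022). Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.* 50.

Chen, S. S., Donoho, D. L. and Saunders, M. A. (1998). Atomic decomposition by basis pursuit. *SIAM J. Sci. Comput.* 20.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 1.

Dohmatob, E., Feng, Y. and Kempe, J. (2024). Model collapse demystified: The case of regression. arXiv:2402.07712.

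Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* 96.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *J. R. Stat. Soc. B* 70.

Garg, A., Bhattacharya, S. and Sur, P. (2025). Preventing model collapse under overparametrization: Optimal mixing ratios for interpolation learning and ridge regression. arXiv:2509.22341.

Gerstgrasser, M. et al. (2024). Is model collapse inevitable? Breaking the curse of recursion by accumulating real and synthetic data. arXiv:2404.01413.

Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50.

Guo, J., Li, R. and Xue, L. (2026). Score-preserving continual Lasso under task shift. arXiv:2610.32708.

Hajek, B. (1982). Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.* 14.

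Hillier, G. and Armstrong, M. (1999). The density of the maximum likelihood estimator. *Econometrica* 67.

Johnson, W. B. and Lindenstrauss, J. (1984). Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* 26.

Mobahi, H., Farajtabar, M. and Bartlett, P. L. (2020). Self-distillation amplifies regularization in Hilbert space. *NeurIPS*.

Shumailov, I. et al. (2024). AI models collapse when trained on recursively generated data. *Nature* 631.

Wang, G., Donhauser, K. and Yang, F. (2022). Tight bounds for minimum $\ell_1$-norm interpolation of noisy data. *AISTATS*; arXiv:2111.05987.

Wu, M., Yang, A. Y. and Sun, Q. (2026). Why self-training helps and hurts: Denoising vs. signal forgetting. arXiv:2602.14029.

Zhang, J. and Chen, X. (2026). Screening collapse under recursive synthetic data. arXiv:2610.15617.

Zhou, Q. (2014). Monte Carlo simulation for lasso-type problems by estimator augmentation. *J. Amer. Statist. Assoc.* 109.

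## Supplementary Material

The admissible class is preserved by rescaling the labels, so we take $\sigma_{\rm gen}=1$. Fix a constant $K$ with $K\ge1+\sqrt s\,\beta$ for all $r$. Constants $c,C>0$ may depend on $K$, $s$ and the noise levels. All $o(\cdot)$ terms are deterministic and uniform over the fits and over labelers of norm at most $K$. From Section S2 on, $r$ is sufficiently large.

### S1 Proof of Proposition 2.1

*Step 1: an exact density.* Suppose first that $u$ solves the penalized problem with $f$ finite, $C^2$ and strongly convex. In this step, let the noise have variance $\sigma^2$ and put $v=\sigma^2+\|h\|^2$.

The residual $\nu=Y-Xu$ satisfies $X^\top\nu=\nabla f(u)$. The only critical point of $f$ is $0$, so $\nu=0$ forces $u=0$ and $Y=0$. Hence $\varrho=\|\nu\|>0$ almost surely. Set $\lambda=\nu/\varrho$, so that
$$
z=\nabla f(u)/\varrho,\qquad \zeta=\varrho+z^\top h.
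$$
For every signed permutation $\Pi$, convexity and $f(\Pi u)=f(u)$ give $z^\top\Pi u\le z^\top u$. This proves (2.1).

We use the Kac–Rice formula in the following form (Azaïs and Wschebor, 2009, Theorem 6.2). Let $F$ be a Gaussian field from an open subset of $\mathbb R^n$ to $\mathbb R^n$, with $C^1$ paths, nondegenerate marginals, and almost surely no zero at which $\det F'=0$. Then the expected number of zeros in a Borel set is the integral over that set of
$$
\mathbb E\big[\,|\det F'(x)|\ \big|\ F(x)=0\big]\;p_{F(x)}(0),
$$
where $p_{F(x)}$ is the density of $F(x)$.

Apply this on $\mathbb R^p\times(\mathbb R^r\setminus\{0\})$ to
$$
F(u,\nu)=\big(\nabla f(u)-X^\top\nu,\ \ X(u-\theta)+\nu-\eta\big).
$$
Its marginals are nondegenerate, and $\det F'=\det\{\nabla^2f(u)+X^\top X\}>0$. Its unique zero is the fit together with its residual. The formula therefore gives their joint density.

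Fix $(u,\nu)$ and rotate $\mathbb R^r$ so that $\nu$ points along the first axis. Let $x^\top$ be the first row of $X$, let $W$ consist of the other rows, and split $\eta=(\eta_1,\eta')$ accordingly. Then
$$
F=(\varrho z-\varrho x,\ \ x^\top h+\varrho-\eta_1,\ \ Wh-\eta').
$$
Its density at zero is a constant multiple of
$$
\varrho^{-p}e^{-\|z\|^2/2}\cdot\sigma^{-1}e^{-\zeta^2/(2\sigma^2)}\cdot v^{-(r-1)/2}.
$$
Given $F=0$, we have $x=z$, and the rows of $W$ are iid $N(0,I-\alpha\alpha^\top)$ with $\alpha=h/\sqrt v$.

Put $\Gamma=\nabla^2f(u)+zz^\top\succ0$. For any $\|\alpha\|\le1$, expansion in principal minors and the Cauchy–Binet formula give
$$
J(\alpha):=\mathbb E\det(\Gamma+W^\top W)=\det\Gamma\sum_{|B|\le r-1}\frac{(r-1)!}{(r-1-|B|)!}\det\big[\Gamma^{-1/2}(I-\alpha\alpha^\top)\Gamma^{-1/2}\big]_{BB}.
$$
By the matrix determinant lemma, each minor is a positive constant minus a positive semidefinite quadratic form in $\alpha$. Hence $J(\alpha)=J(0)(1-\alpha^\top Q\alpha)$ with $Q\succeq0$. Since $J\ge0$ on the unit sphere, also $Q\preceq I$. With $A=I-Q$, the density of $(u,\nu)$ is
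$$
k_{\theta,\sigma}(u,\nu)=c(u,\nu)\,\frac1\sigma\exp\Big\{-\frac{(\varrho+z^\top h)^2}{2\sigma^2}\Big\}\frac{\sigma^2+h^\top Ah}{(\sigma^2+\|h\|^2)^{(r+1)/2}}.\tag{S.1}
$$
Here $c(u,\nu)>0$ and $0\preceq A\preceq I$, and neither depends on $(\theta,\sigma)$.

*Step 2: likelihood ratios.* Return to $\sigma=1$. The ratio $k_{\theta+d,1}/k_{\theta,1}$ has expectation one and equals
$$
e^{\zeta d^\top z-(d^\top z)^2/2}\ \frac{1+(h-d)^\top A(h-d)}{1+h^\top Ah}\ \Big(1+\frac{\|d\|^2-2d^\top h}{v}\Big)^{-(r+1)/2}.
$$
By the triangle inequality and $A\preceq I$, the middle factor is at least $(1+\|d\|)^{-2}$. Applying $\log(1+x)\le x$ to the last factor gives (2.2).

Likewise, $k_{\theta,\sqrt{1+t}}/k_{\theta,1}$ has expectation one and equals
$$
\frac{1+t+h^\top Ah}{\sqrt{1+t}\,(1+h^\top Ah)}\ e^{t\zeta^2/\{2(1+t)\}}\ (1+t/v)^{-(r+1)/2}.
$$
The first factor is at least $1/2$ for $|t|\le1/2$. This gives the first part of (2.3).

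*Step 3: the sign of $\zeta$.* Given $X$, the optimal value $\Psi(\eta)$ of the penalized problem is convex in $\eta$, with gradient $\nu$. Thus $\Psi(\widetilde\eta)\le\Psi(\eta)$ implies $\lambda^\top\widetilde\eta\le\zeta$. If $\zeta<-x$, this half-space has Gaussian measure at most $e^{-x^2/2}$. The conditional distribution function of $\Psi$, evaluated at $\Psi(\eta)$, is then at most $e^{-x^2/2}$. That event has probability at most $e^{-x^2/2}$, which proves the second part of (2.3).

*Step 4: general fits.* Every symmetric convex fit is an iterated pointwise limit of the smooth fits above.

- Adding $\delta\|u\|^2$ to $f$ and letting $\delta\downarrow0$ selects the solution of least norm.
- For fixed $\delta$, multiplying the penalty by a factor that decreases to zero gives the interpolator.
- In the strongly convex penalized problem, $f$ can be approximated by its Moreau envelopes, and a finite $f$ by convolution with a radial mollifier. Both operations preserve convexity and symmetry, and the minimizers converge.

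Convergence in probability is metrizable, so there are smooth fits $u_n\to u$ in probability under $\theta=0$. The unit sphere is compact. Hence, along a subsequence, $(X,Y,u_n,\lambda_n)$ converges in law to some $(X,Y,u,\lambda)$. This defines the conditional law of $\lambda$ given $(X,Y)$.

For general $\theta$, all these joint laws are tilted by the continuous positive density $\exp(Y^\top X\theta-\|X\theta\|^2/2)$. The conditions in (2.1) are closed. The left sides of (2.2) and (2.3) are expectations of nonnegative lower semicontinuous functions. All three statements therefore pass to the limit by the portmanteau theorem.

For basis pursuit, the approximating penalties can be taken to be positive multiples of functions $f_n$ that converge locally uniformly to $\|\cdot\|_1$. Pass to an almost surely convergent representation. If $\|u'\|_1<\|u\|_1$, then eventually $f_n(u')<f_n(u_n)$, and so $z_n^\top(u'-u_n)\le0$. Taking the limit and then the supremum over $u'$ gives $z^\top u=\|z\|_\infty\|u\|_1$. ∎

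### S2 Geometry of One Fit

Put $m=\lceil r/L^3\rceil$. Since $L\to\infty$ and $L^2=o(r)$, we have $m=o(r/L^2)$.

**Lemma S.1 (A regular event).** *There are constants $C_0$ and $V>1$ such that the following holds with $\phi=C_0/(L\sqrt r)$. For $\|\theta\|\le K$ and any symmetric convex fit, the event $\mathcal G$ that (a)–(d) all hold has probability at least $1-p^{-4}$.*

*(a) $v\le V$ and $\zeta=(1+o(1))\sqrt{r/v}$.*

*(b) Whenever $|u_j|>\phi$, we have $z_j\operatorname{sign}(u_j)\ge(1-o(1))L$.*

*(c) $\|z\|_{[m]}=o(r/L)$ and $\|z\|_{[r]}\le(1+o(1))rL$.*

*(d) For all $x\ge0$, $\ \sum_ju_j^2\,\mathbf 1\{|u_j|\le x\}\le C(1+x\sqrt r)/L$.*

*Proof.* Let $\mu_k=\mathbb E\|G\|_{[k]}$ for $G\sim N(0,I_p)$. Then $\mu_k\ge k\sqrt{2/\pi}$. If $p/k\to\infty$ and $x=\sqrt{2\log(p/k)}$, then $\mu_k=(1+o(1))kx$. The upper bound follows from $\|G\|_{[k]}\le kx+\sum_j(|G_j|-x)_+$. For the lower bound, note that for fixed $\delta>0$ the number of $|G_j|$ above $(1-\delta)x$ is binomial with mean much larger than $k$. In particular, $\mu_k=(1+o(1))kL$ uniformly for $m\le k\le100r$.

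The norm $\|\cdot\|_{[k]}$ is $\sqrt k$-Lipschitz. By Gordon's (1985) inequality, the minimum and the maximum of $\|X^\top e\|_{[k]}$ over unit vectors $e\in\mathbb R^r$ both have expectation within $\sqrt{rk}$ of $\mu_k$. Gaussian concentration then shows that, with probability at least $1-2pe^{-r/2}$,
$$
\big|\,\|X^\top e\|_{[k]}-\mu_k\big|\le2\sqrt{rk}\qquad\text{for all unit }e\text{ and all }k\le p.\tag{S.2}
$$

Put $k_0=\lfloor r/(100L^2)\rfloor\ge m$. An $r\times k_0$ standard Gaussian matrix has least singular value at least $\sqrt r-\sqrt{k_0}-x$ with probability at least $1-e^{-x^2/2}$ (Davidson and Szarek, 2001). Take $x=\sqrt r/4$ and use $\log\binom p{k_0}\le r/100$. Together with a chi-squared tail bound, this shows that, with probability at least $1-e^{-cr}$,
$$
\|Xb\|\ge\tfrac12\sqrt r\,\|b\|\ \text{ for all $k_0$-sparse }b,\qquad \|Y\|\le C\sqrt r.\tag{S.3}
$$

Work on (S.2) and (S.3). Part (c) is immediate. Also
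$$
|z|_{(r)}\ge\frac{\|z\|_{[2r]}-\|z\|_{[r]}}r\ge(1-o(1))L,\qquad \|z\|_1\ge p/2.\tag{S.4}
$$
By (2.1), $0\le z^\top u=\lambda^\top Y-\varrho\le C\sqrt r$. The rearrangement identity in (2.1) gives $z^\top u\ge|z|_{(r)}\|u\|_{[r]}$. With Chebyshev's sum inequality, it also gives $z^\top u\ge\|z\|_1\|u\|_1/p$. Hence, for a suitable $C_0$,
$$
\|u\|_{[r]}\le C_0\sqrt r/L,\qquad |u|_{(r)}\le\phi,\qquad \|u\|_1\le C\sqrt r.
$$
The sum in (d) is at most $x\|u\|_{[r]}+\phi\|u\|_1$, which proves (d).

The same identity forces $z_ju_j\ge0$, and it forces $|u_k|\ge|u_j|$ whenever $|z_k|>|z_j|$. If $|u_j|>\phi\ge|u|_{(r)}$, there are fewer than $r$ such indices $k$. Thus $|z_j|\ge|z|_{(r)}$, which proves (b).

To bound $v$, we first check that
$$
\|X^\top e\|_{[k]}\le C\|z\|_{[k]}\qquad\text{for all unit }e\text{ and all }k\ge k_0.\tag{S.5}
$$
For $k\ge100r$ this follows from (S.2), because $2\sqrt{rk}\le\mu_k/3$. For $k_0\le k\le100r$, the left side is at most $CkL$, while $\|z\|_{[k]}\ge kL/200$ by (S.4).

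Write $u=u'+u''$, where $u'$ keeps the $k_0$ largest absolute coordinates. Put $x_0=|u|_{(k_0)}\le\|u\|_{[r]}/k_0\le CL/\sqrt r$. Part (d) gives $\|u''\|\le C$. Let $k(x)=\#\{j:|u_j|>x\}$, which is at least $k_0$ for $x<x_0$. For every unit $e$, (S.5) and (2.1) give
$$
e^\top Xu''\le\int_0^{x_0}\|X^\top e\|_{[k(x)]}\,dx\le C\int_0^\infty\|z\|_{[k(x)]}\,dx=Cz^\top u\le C\sqrt r.
$$
Moreover, $\|Y\|^2=\|Xu\|^2+2\varrho z^\top u+\varrho^2\ge\|Xu\|^2$. Hence $\|Xu'\|\le C\sqrt r$, and (S.3) gives $\|u'\|\le C$. This proves $v\le V$.

Finally, apply Markov's inequality to (2.3) with $\pm t$, where $t=(\log p/r)^{1/4}$. Outside an event of probability $4e^{-t^2r/2}$, we get $\zeta^2=r/v+O(tr)$. The second part of (2.3), with $x=\sqrt{r/(4V)}$, excludes the negative root. The total failure probability is at most $Cpe^{-cr}+4e^{-\sqrt{r\log p}/2}\le p^{-4}$. ∎

For an admissible step, $\mathcal G$ denotes the intersection of these events over its candidate fits. Since $M\le p$, it has probability at least $1-p^{-3}$.

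### S3 A Joint Drift Inequality

Inactive coordinates could in principle build up over the generations and act as additional noise. The next lemma rules this out, and it also supplies the drift of the active coordinates. Fix a constant $0<a\le V^{-1/2}$ and put
$$
\kappa=aL\sqrt r,\qquad \psi(x)=e^{\kappa|x|}\,\mathbf 1\{|x|>\phi\}.
$$

**Lemma S.2 (Product bound).** *There are numbers*
$$
\pi_0=e^{-(1/2-o(1))L^2},\qquad \pi_1=e^{-(a-a^2/2-o(1))L^2}
$$
*such that, for every admissible step with output $u$, every $\|\theta\|\le K$ and every set $B$ of at most $m$ coordinates,*
$$
\mathbb E\Big[\mathbf 1_{\mathcal G}\prod_{j\in B}\psi(u_j)\Big]\le\prod_{j\in B}\{\pi_0+\pi_1\psi(\theta_j)\}.
$$

*Proof.* Assume $B\ne\emptyset$, and consider first a single fit. Divide $[1,V]$ into $\lceil L\rceil$ equal intervals. Partition the event $\mathcal G\cap\{|u_j|>\phi\text{ for all }j\in B\}$ according to

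- the interval $[v_-,v_+]$ that contains $v$;
- the signs $\varsigma_j=\operatorname{sign}(u_j)$ for $j\in B$;
- the set of $j\in B$ with $\varsigma_jh_j\ge0$.

There are at most $\lceil L\rceil4^{|B|}$ pieces.

Fix a piece. Put $a_j=a$ if $|\theta_j|>\phi$, and $a_j=v_+^{-1/2}\ge a$ otherwise. Define a deterministic vector $d$ supported on $B$ by
$$
d_j=\varsigma_ja_jL\sqrt r\,\frac{v_\pm}{r+1},
$$
where $v_+$ is used if $\varsigma_jh_j\ge0$ and $v_-$ is used otherwise. On the piece, this choice ensures
$$
\frac{r+1}v\,d_jh_j\ge a_jL\sqrt r\,\varsigma_jh_j\ge a_jL\sqrt r\,(|u_j|-|\theta_j|).
$$
Also $|d_j|=(1+o(1))a_jvL/\sqrt r$, so $\|d\|^2\le CmL^2/r=o(1)$. By Lemma S.1(b) and (c),
$$
(1-o(1))L\|d\|_1\le d^\top z\le\|d\|_\infty\|z\|_{[m]}=o(\sqrt r).
$$
With Lemma S.1(a), this gives $\zeta d^\top z-(d^\top z)^2/2\ge(1-o(1))\sqrt{r/v}\,L\|d\|_1$. The exponent in (2.2) is therefore at least
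$$
\sum_{j\in B}\Big[a_jL\sqrt r\,(|u_j|-|\theta_j|)+\Big(a_j\sqrt v-\frac{a_j^2v}2-o(1)\Big)L^2\Big].
$$

Suppose $|\theta_j|>\phi$. Then $a\le a_j\sqrt v\le1$, and $x-x^2/2$ increases on $[0,1]$. The exponential of the $j$-th term is thus at least $\{\psi(u_j)/\psi(\theta_j)\}\,e^{(a-a^2/2-o(1))L^2}$.

Suppose $|\theta_j|\le\phi$. Then $|u_j|>|\theta_j|$ and $a_j\sqrt v=1+o(1)$. The exponential of the $j$-th term is thus at least $\psi(u_j)\,e^{-\kappa\phi}\,e^{(1/2-o(1))L^2}$, and $\kappa\phi=O(1)$.

Apply (2.2) on each piece, and sum over the pieces and the $M$ candidate fits. This costs a factor of at most $2M\lceil L\rceil4^{|B|}=e^{o(L^2)|B|}$, which is absorbed into $\pi_0$ and $\pi_1$. ∎

### S4 Proof of Proposition 4.1

Take $a=\min(\varepsilon,V^{-1/2})$. Let $\mathcal G_i$ be the regular event for the step from $\theta_i$ to $\theta_{i+1}$, and put
$$
\mathcal H_g=\bigcap_{i<g}\big(\{\|\theta_i\|\le K\}\cap\mathcal G_i\big).
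$$
Condition on the past, apply Lemma S.2 and expand the product. Since $\pi_1\le1/2$, induction on $g$ gives
$$
\mathbb E\Big[\mathbf 1_{\mathcal H_g}\prod_{j\in B}\psi(\theta_{g,j})\Big]\le(2\pi_0)^{|B|}\qquad(B\subset S_0^c,\ |B|\le m),\tag{S.6}
$$
$$
\mathbb E\big[\mathbf 1_{\mathcal H_g}\psi(\theta_{g,j})\big]\le2\pi_0+\pi_1^ge^{\kappa|w_{0,j}|}\qquad(1\le j\le p).\tag{S.7}
$$

*Stability and part (b).* Since $pe^{-L^2/2}=r$, we can choose $\delta\to0$ with $2ep\pi_0\le re^{\delta L^2}$ and $\delta L^2\ge\kappa\phi$. For $k\le m$ put
$$
x_k=\kappa^{-1}\Big\{\log\frac rk+\delta L^2+\frac{3\log r}k\Big\}\ge\phi.
$$
By (S.6) and a union bound over sets of size $k$,
$$
\mathbb P\big\{\mathcal H_g,\ |\theta_{g,S_0^c}|_{(k)}>x_k\big\}\le(2ep\pi_0/k)^ke^{-k\kappa x_k}\le r^{-3}.
$$
These levels satisfy
$$
\sum_{k\le m}x_k^2\le\frac{C(r+mL^4+\log^2r)}{L^2r}=o(1),\qquad x_m=o(L/\sqrt r).
$$
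The second estimate uses $\log(r/m)\le3\log L$ and $(\log r)/m=o(L^2)$. The latter holds because $\max(m,L)\ge r^{1/4}$.

For $g\ge1$, the $m$ largest inactive coordinates therefore contribute $o(1)$ to $\|\theta_g\|^2$. The other inactive coordinates contribute $o(1)$ by Lemma S.1(d) with $x=x_m$. For $j\in S_0$, (S.7) gives
$$
\mathbb P\{\mathcal H_g,\ |\theta_{g,j}|>\beta+\phi+2\kappa^{-1}\log r\}\le2r^{-2}.
$$
Thus on $\mathcal H_g$, outside an event of probability $Cr^{-2}$,
$$
\|\theta_{g,S_0^c}\|=o(1),\qquad \|\theta_g\|\le\sqrt s\,\beta+o(1)\le K.\tag{S.8}
$$
It follows that $\mathbb P(\mathcal H_g\setminus\mathcal H_{g+1})\le Cr^{-2}$. Summing over $g$ shows that, with probability $1-O(1/r)$, the event $\mathcal H_{r+1}$ occurs and (S.8) holds for all $g\le r$. This proves (b).

*Part (a).* Let $x=\max\{\phi,|w_{0,j}|-(1-\varepsilon)g\Delta\}$. Since $\kappa\Delta=aL^2$ and $a\le\varepsilon$, (S.7) gives
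$$
\mathbb P\{\mathcal H_g,\ |\theta_{g,j}|>x\}\le2\pi_0+\exp\{-gL^2(a\varepsilon-a^2/2-o(1))\}\to0.
$$

*Part (c).* Almost surely, $Y$ does not lie in the span of any $r-1$ columns of $X$. The basis pursuit fit therefore has at least $r$ nonzero coordinates. On each of them $|z_j|=\|z\|_\infty$, by Proposition 2.1. Lemma S.1(c) then gives $\|z\|_\infty\le(1+o(1))L$ on $\mathcal G$.

Apply (2.2) with $d=\pm r^{-1/2}\mathbf e_j$, where $\mathbf e_j$ is the $j$-th basis vector. For the sign that matches $h_j$, the exponent on $\mathcal G$ is at least $\sqrt r|h_j|/v-(1+o(1))L/\sqrt v$. Let $U_{i,j}$ be the positive part of this quantity at step $i$, multiplied by $\mathbf 1_{\mathcal H_{i+1}}$. Then $\mathbb Ee^{U_{i,j}}\le4$. On $\mathcal H_{i+1}$,
$$
\sqrt r\,|\theta_{i+1,j}-\theta_{i,j}|\le(1+o(1))\sqrt{v_i}\,L+VU_{i,j},\qquad v_i=1+\|\theta_{i+1}-\theta_i\|^2\le V.\tag{S.9}
$$
With probability $1-O(1/r)$, we have $U_{i,j}\le2\log r$ for all $i<r$ and $j\in S_0$. All active increments are then $o(1)$. Together with (S.8), this gives $v_i=1+o(1)$ for all $i<r$. Summing (S.9) over $i<g$ yields
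$$
\sqrt r\,|\theta_{g,j}-w_{0,j}|\le(1+o(1))gL+V\sum_{i<g}U_{i,j}.
$$
The last sum has expectation $O(g)=o(gL)$, which proves (c). ∎

### S5 Proofs of the Theorems and Corollaries

We use the equivariance of admissible generators: for a signed permutation $\Pi$, the law of $\theta_g$ started from $\Pi w$ is the law of $\Pi\theta_g$ started from $w$.

*Proof of Theorem 4.1.* Let $g_0=\lceil(1+\varepsilon)\beta/\Delta\rceil$, so that $1\le g_0\le\min(g-1,r)$. Given $w,w'\in\mathcal W_\beta$, let $B$ be the union of their supports. Choose a signed permutation $\Pi$ with $\Pi w=w'$ that fixes all coordinates outside $B$.

Start the recursion from $w$, and apply Proposition 4.1(a) with $\varepsilon/(1+\varepsilon)$ in place of $\varepsilon$. With probability tending to one, $|\theta_{g_0,j}|\le\phi$ for all $j\in B$. On this event, $\|\theta_{g_0}-\Pi\theta_{g_0}\|\le2\sqrt{2s}\,\phi$.

Training batches with labelers $\theta$ and $\theta'$ have Kullback–Leibler divergence $r\|\theta-\theta'\|^2/2$. By equivariance, Pinsker's inequality and the convexity of total variation,
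$$
\operatorname{TV}\{\mathcal L_w(X_{g_0},Y_{g_0}),\mathcal L_{w'}(X_{g_0},Y_{g_0})\}\le\sqrt{2sr}\,\phi+o(1)\to0.
$$
The labeler $\theta_g$ and the screening sample are obtained from this batch by kernels that do not depend on the starting point. They therefore obey the same bound.

The last step is the counting argument of Zhang and Chen (2026). A list contains at most $\binom Ds$ supports. Under any single reference law, its success probability averaged over all supports is thus at most $q_{p,D,s}$. Hence $\mathfrak R_g\ge1-q_{p,D,s}-o(1)$. A random list gives $\mathfrak R_g\le1-q_{p,D,s}$. ∎

*Proof of Theorem 4.2(a) and Corollary 5.1.* Symmetrize the selector by permuting the columns of $Z$ uniformly at random and undoing the permutation on its output. By equivariance, this replaces its failure probability and its expected omitted-support loss by their averages over permutations of $w_0$. For both claims, it suffices to show that the symmetrized selector contains a given $j\in S_0$ with probability $o(1)$.

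If $g>r$, then Theorem 4.1 applies. It shows that all $p$ inclusion probabilities agree up to $o(1)$, so each is at most $D/p+o(1)$.

Let $g\le r$. Since $N=O(r)$, we have $\phi=o(\Delta_0)$. By Proposition 4.1(a) and (S.8), with probability tending to one the labeler $\theta=\theta_g$ satisfies
$$
|\theta_j|\le(1-\varepsilon)\Delta_0,\qquad \|\theta\|\le K.
$$
Fix such a $\theta$, and write $\mathbb Q_\theta$ for the law of the screening experiment with this labeler.

Let $\theta^\circ$ be $\theta$ with coordinate $j$ set to zero. At least $p/2$ indices $k$ satisfy $|\theta_k^\circ|\le K\sqrt{2/p}$. One of them has $\mathbb Q_{\theta^\circ}\{k\in\mathcal A\}\le2D/p$. Let $\theta'$ be $\theta^\circ$ with coordinates $j$ and $k$ exchanged. Then
$$
\mathbb Q_{\theta'}\{j\in\mathcal A\}\le2D/p,\qquad \|\theta-\theta'\|\le|\theta_j|+2K/\sqrt p\le(1-\varepsilon+o(1))\Delta_0.
$$
Under $\mathbb Q_\theta$ and given $Z$, the log-likelihood ratio of $\mathbb Q_\theta$ to $\mathbb Q_{\theta'}$ is $N(\tau^2/2,\tau^2)$, where $\tau=\|Z(\theta-\theta')\|/\sigma_{\rm sis}$. With probability tending to one, $\tau\le(1-\varepsilon/2)L_D$. Since $L_D\to\infty$, the log-likelihood ratio is at most $(1-\varepsilon/2)\log(p/D)$ with probability tending to one. Therefore
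$$
\mathbb Q_\theta\{j\in\mathcal A\}\le o(1)+(p/D)^{1-\varepsilon/2}\cdot2D/p\to0.\qquad∎
$$

*Proof of Theorem 4.2(b).* Here $g\le\beta/\Delta\le r$. Put
$$
b=\beta-g\Delta\ge(1+\varepsilon)\Delta_0+\varepsilon g\Delta.
$$
Proposition 4.1 holds for every fixed tolerance, and $\phi=o(\Delta)$. Hence $|\theta_{g,j}|=(1+o_P(1))b$ for $j\in S_0$, and $\|\theta_g\|^2=sb^2+o_P(1)$.

Fix $\delta>0$ with $\delta+1/(1+\varepsilon)<1$. By (S.6), the expected number of inactive $k$ for which $\mathcal H_g$ occurs and $|\theta_{g,k}|>\delta b$ is at most $2p\pi_0e^{-a\delta\varepsilon L^2}$. This is $o(D)$, because $D\ge pe^{-(1/2+o(1))L^2}$.

SIS ranks the absolute coordinates of $T=Z^\top y/\|y\|$. Put $\omega^2=\sigma_{\rm sis}^2+\|\theta_g\|^2$. Given $(\theta_g,y)$, the score $T_k$ is normal with mean $\|y\|\theta_{g,k}/\omega^2$ and variance at most one. The expected number of scores that deviate from their means by more than $L_D$ is $O(D/L_D)=o(D)$. Moreover,
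$$
\Lambda:=\frac{\|y\|\,b}{\omega^2}=(1+o_P(1))\frac{\sqrt N\,b}{\sqrt{\sigma_{\rm sis}^2+sb^2}}\ge(1+\varepsilon-o_P(1))L_D.
$$
The last step uses monotonicity in $b$, together with $b\ge(1+\varepsilon)\Delta_0$ and $\Delta_0\to0$.

Every active score thus has magnitude $(1+o_P(1))\Lambda$. All but $o_P(D)$ inactive scores have magnitude at most $\delta\Lambda+L_D$, which is smaller with probability tending to one. SIS can miss an active variable only if at least $D-s+1\ge D/s$ inactive scores reach the smallest active one. This has probability $o(1)$. ∎

*Proof of Corollary 4.1.* With $N=D=r$, we have $\Delta_0=O(\Delta)=o(\beta)$. Apply Theorem 4.2(b) and Theorem 4.1, each with a smaller $\varepsilon$. ∎

### S6 Proof of Proposition 6.1

(a) Consider the oracle recursion that always fits least squares on $S_0$, driven by the same designs and noises. Its increments on $S_0$ are independent and centered, with covariance $I_s/(r-s-1)$. By Kolmogorov's inequality, it stays within distance $\beta/2$ of $w_0$ for $g=o(r)$ steps with probability tending to one.

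Let $\theta$ be supported on $S_0$ with $\|\theta-w_0\|\le\beta/2$. Bernstein's inequality gives $\|X^\top Y/r-\theta\|_\infty<\beta/4$ with probability at least $1-2pe^{-cr}$. On that event the $s$ largest scores are exactly those in $S_0$. A union bound over the $g$ training batches shows that the two recursions coincide with probability tending to one. The same bound applies to the final screening sample.

(b) Let $k=\lfloor r/2\rfloor$. Apply the Johnson–Lindenstrauss (1984) lemma, in its random orthogonal projection form, to the vectors $\mathbf e_i\pm\mathbf e_j$. Since $\log p=o(k)$, there is an orthogonal projection $P$ of rank $k$ with
$$
\max_{i,j}\big|P_{ij}-(k/p)\mathbf 1\{i=j\}\big|=o(k/p).
$$
In particular, $\|Pw_0-(k/p)w_0\|_\infty=o(k/p)$.

Write $P=UU^\top$ with $U^\top U=I_k$, and fit least squares over the range of $P$. One step is
$$
\theta\mapsto P\theta+U(XU)^\dagger\{X(I-P)\theta+\eta\},
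$$
and $XU$ is independent of the vector in braces. After the first step, $(I-P)\theta=0$. The formula for the mean of an inverse Wishart matrix therefore gives
$$
\mathbb E\theta_g=Pw_0,\qquad \operatorname{Cov}(\theta_g)=\frac{g+\|(I-P)w_0\|^2}{r-k-1}\,P,\qquad \mathbb E\|\theta_g\|^2\le Cg.
$$
Thus $Z^\top y/r$ has mean $Pw_0$, and each of its coordinates has variance at most $Cg/r$. By Chebyshev's inequality, a given coordinate deviates from its mean by more than $\beta k/(4p)$ with probability at most $Cgp^2/r^3=o(r/p)$. With probability tending to one, no active coordinate and at most $r-s$ inactive coordinates deviate this much. SIS with $D=r$ then retains $S_0$. ∎
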